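\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\DeclareMathOperator{\rank}{rank}

\title{The Generic Rank of Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rank of the weight matrix of a two-dimensional convolutional
layer with generic filters and no padding, for all numbers of channels, image
sizes, filter sizes and strides at most the filter size. The matrix has full
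rank except for two explicit families of layers, for which no choice of filters
gives full rank. At stride one, these layers have one or two more output
channels than input channels. The result gives the exact number of filters at
which a layer stops losing information. It also decides when the structural
assumption in the landscape analysis of Nguyen and Hein holds, and we show that
an exceptional layer can create suboptimal critical points. The case of one
input channel and stride one proves the conjecture of Fr\"oberg and Lundqvist on
generic forms on $\PP^1\times\PP^1$ for any number of forms of equal bidegree.
\end{abstract}

\section{Introduction}

A fully connected layer with random weights has full rank with probability one.
This fact is used whenever one argues that a wide layer retains all information
about its input, or that a narrow layer does not annihilate the backpropagated
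error. For a convolutional layer the corresponding statement is not obvious,
since a few hundred parameters may have to fill a matrix with many thousands of
rows and columns.

\citet{NH18} need this statement in their analysis of the loss surface of deep
convolutional neural networks (CNNs). They assume that every convolutional layer
has a full rank weight matrix for at least one choice of filters (their
Assumption~2.4), and remark that this holds whenever the patches are distinct
and cover the previous layer. The remark fails already for an ordinary layer.
Apply two $3\times3$ filters $f,g$ to a $28\times28$ image $x$. There are $1352$
outputs for $784$ inputs. But convolutions commute, and the identity
$g\star(f\star x)=f\star(g\star x)$ imposes $24^2=576$ independent linear
relations on the outputs. Thus the rank is at most $776$, and for any filters
there is an eight-dimensional space of images which the layer does not see.

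This raises the question which we answer here: \emph{what is the rank of a
convolutional layer with generic filters?} Parts of the answer can be found in
three separate literatures. In machine learning, full rank is known for a single
filter acting on a single channel \citep{LS24}. In signal processing, it is known
how many generic filters make a filter bank invertible on an infinite image
\citep{LFD09}, and the size of the inverse filters has been studied for one
input channel \citep{HB99,SB11}. In commutative algebra, the case of one input
channel and stride one amounts to the equal bidegree case of a conjecture of
\citet{FL18}, which \citet{BDS20} leave open even for three filters.

We give the complete answer for two-dimensional layers. If the input has $C$
channels and the strides are $s_1,s_2$, then a defect can occur only with
$Cs_1s_2+1$ or $Cs_1s_2+2$ filters. We find exactly when it occurs and how large
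it is, see Table~\ref{tab:examples}. The main work is to prove full rank in all
other cases, including those where the matrix is square or nearly so. For this
we exhibit a monomial which appears exactly once in a maximal minor. The longer
proofs are given in the appendix.

\begin{table}[t]
\caption{Generic rank of some convolutional layers according to
Theorem~\ref{thm:main}. No choice of filters gives a larger rank.}
\label{tab:examples}
\begin{center}\small
\begin{tabular}{lccrrrrc}
\toprule
Input & Filter & Stride & Filters & Inputs & Outputs & Rank & Exceptional\\
\midrule
$1\times28\times28$   & $3\times3$ & 1 & 2  & 784    & 1352   & 776    & type I\\
$1\times28\times28$   & $3\times3$ & 1 & 3  & 784    & 2028   & 784    & no\\
$3\times32\times32$   & $3\times3$ & 1 & 4  & 3072   & 3600   & 3024   & type I\\
$16\times64\times64$  & $3\times3$ & 1 & 17 & 65536  & 65348  & 64448  & type I\\
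$3\times223\times223$ & $7\times7$ & 2 & 13 & 149187 & 154453 & 148212 & type I\\
$3\times18\times18$   & $5\times5$ & 1 & 5  & 972    & 980    & 960    & type II\\
$3\times20\times20$   & $5\times5$ & 1 & 5  & 1200   & 1280   & 1200   & no\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Two-Dimensional Convolutional Layers}\label{sec:layers}

Array indices start at zero, and $x_+=\max(x,0)$. A layer is specified by
positive integers: the number $C$ of input channels, the number $T$ of filters,
and for each direction $j\in\{1,2\}$ the filter size $\ell_j$, the stride
$s_j\le\ell_j$ and the output size $m_j$. The input size is
$n_j=s_j(m_j-1)+\ell_j$, so that the patches are distinct and cover the input.
There are $\nin=Cn_1n_2$ inputs and $\nout=Tm_1m_2$ outputs.

\begin{definition}[Weight matrix]
The weight matrix $U\in\RR^{\nin\times\nout}$ of the filters
$W_0,\dots,W_{T-1}\in\RR^{C\times\ell_1\times\ell_2}$ is given by
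\[
U_{(c,q_1,q_2),(t,i,p)}=W_t(c,\;q_1-s_1i,\;q_2-s_2p),
\]
where $W_t$ is zero outside its index range. The layer computes
$x\mapsto\sigma(U^\top x+b)$ with an activation function $\sigma$ and a bias
$b\in\RR^{\nout}$. Its generic rank $\rho$ is the maximum of $\rank U$ over all
filters.
\end{definition}

The minors of $U$ are integer polynomials in the filter entries, and $\rho$ is
the largest size of a minor which is not the zero polynomial. Hence
$\rank U=\rho$ for Lebesgue almost all real filters, and also on a nonempty
Zariski open set of complex filters. Assumption~2.4 of \citet{NH18} says that
$\rho=\min(\nin,\nout)$.

Our results are stated in terms of
\begin{equation}\label{eq:params}
Q=Cs_1s_2,\qquad r=T-Q,\qquad d_j=\frac{\ell_j}{s_j}-1,\qquad D_j=Qd_j,\qquad
\mu_j=m_j-D_j .
\end{equation}
On a large image there are about $Q$ inputs per output position, so $r$ is the
number of surplus filters. The rational number $d_j\ge0$ measures the overlap of
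neighbouring patches, and $D_j$ is an integer. Note that
$\nin=Q(m_1+d_1)(m_2+d_2)$.

\paragraph{Strip Form of the Weight Matrix:}
Put $m=m_2$. We rename the column $(t,i,p)$ as $(v,p)$ with $v=iT+t$. Writing
$q_2=s_2y+\varphi$ with $0\le\varphi<s_2$, we rename the row $(c,q_1,q_2)$ as
$(u,y)$ with $u=s_2(Cq_1+c)+\varphi$. For any integer $u$, let $\delta_u+1$ be
the number of integers in $[0,\ell_2)$ congruent to $u$ modulo $s_2$. Then
\begin{equation}\label{eq:delta}
\lfloor d_2\rfloor\le\delta_u\le\lceil d_2\rceil,\qquad \delta_{u+Q}=\delta_u,
\qquad \delta_u+\dots+\delta_{u+Q-1}=D_2 .
\end{equation}
The columns form \emph{strips} $0\le v<Tm_1$ of length $m$, and the rows form
strips $0\le u<Qm_1+D_1$ of length $m+\delta_u$. For $v=iT+t$ we have
\begin{equation}\label{eq:strip}
U_{(u,y),(v,p)}=
\begin{cases}
w(t,\,u-iQ,\,y-p)&\text{if }0\le u-iQ<Q+D_1\text{ and }0\le y-p\le\delta_u,\\
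0&\text{otherwise,}
\end{cases}
\end{equation}
where the variables $w(t,h,\tau)$ are the filter entries, each listed once. We
call $y-p$ the \emph{tap} of an entry. If $0\le u-iQ<Q+D_1$, we call $(t,u-iQ)$
the \emph{label} of the block $(u,v)$. Blocks with equal labels are equal, and
blocks with different labels share no variable. For instance, three $2\times2$
filters $a,b,c$ at stride one on a $2\times3$ image give
\begin{equation}\label{eq:example}
U=\left[\begin{array}{cc|cc|cc}
\mathbf{a_{00}}&0&b_{00}&0&c_{00}&0\\
a_{01}&\mathbf{a_{00}}&b_{01}&b_{00}&c_{01}&c_{00}\\
0&a_{01}&0&\mathbf{b_{01}}&0&c_{01}\\ \hline
a_{10}&0&\mathbf{b_{10}}&0&c_{10}&0\\
a_{11}&a_{10}&b_{11}&b_{10}&\mathbf{c_{11}}&c_{10}\\
0&a_{11}&0&b_{11}&0&\mathbf{c_{11}}
\end{array}\right].
\end{equation}
The bold entries form the staircase matching used in our proofs.

\section{Convolutional Layers Have Full Rank, With Two Exceptions}

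\begin{definition}[Exceptional layer]
A layer is exceptional
\begin{itemize}
\item of type I if $T=Q+1$, and $d_j>0$ and $\mu_j>0$ for both $j=1,2$;
\item of type II if $T=Q+2$, and $0<\mu_j<d_j$ for both $j=1,2$.
\end{itemize}
\end{definition}

\begin{theorem}[Generic Rank]\label{thm:main}
A layer which is not exceptional has generic rank $\rho=\min(\nin,\nout)$. An
exceptional layer has $\rho<\min(\nin,\nout)$, namely
\begin{align*}
\rho&=\nout-\mu_1\mu_2=\nin-Q(Q+1)d_1d_2&&\text{for type I,}\\
\rho&=\nout-T\mu_1\mu_2=\nin-Q(d_1-\mu_1)(d_2-\mu_2)&&\text{for type II.}
\end{align*}
\end{theorem}

For $3\times3$ filters and stride one, the exceptions are thus $T=C+1$ with
$n_1,n_2\ge2C+3$, and $T=C+2$ with $n_1=n_2=2C+3$. In the first case the layer is
blind to a space of inputs of dimension at least $4C(C+1)$, however large the
image is.

The theorem follows from three lemmas. The first two also hold with the two
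directions exchanged.

\begin{lemma}\label{lem:staircase}
If $(r-1)m_2\ge D_2+\lceil d_2\rceil$, then $\rho=\min(\nin,\nout)$.
\end{lemma}

This is the key step. We lay the column strips end to end along the row strips,
as in \eqref{eq:example}, and obtain one term of a maximal minor. A
rearrangement inequality forces every term with the same monomial to use the
same blocks. The difficulty is weight sharing, which makes some of these blocks
equal. The hypothesis ensures that a block is repeated at most once and in one
specific way, and a potential argument then excludes cancellation.

\begin{lemma}\label{lem:small}
If $(r-1)m_2<D_2+\lceil d_2\rceil$ and $\mu_1\le0$, then $\rho=\nout$.
\end{lemma}

\begin{lemma}\label{lem:exceptional}
It holds $\rho=\nout-\mu_1\mu_2$ for type I and $\rho=\nout-T\mu_1\mu_2$ for
type II.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an exceptional layer, Lemma~\ref{lem:exceptional} gives the first expression
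for $\rho$. The second follows by substituting $m_j=\mu_j+Qd_j$.

If $r\le0$, let each filter read a different one of the $Q$ entries in the
$C\times s_1\times s_2$ corner of its patch. The columns of $U$ are then distinct
unit vectors, so $\rho=\nout$.

Finally let $r\ge1$ and $\rho<\min(\nin,\nout)$. We show that the layer is
exceptional. By Lemma~\ref{lem:staircase},
\begin{equation}\label{eq:left}
(r-1)m_j<D_j+\lceil d_j\rceil\qquad\text{for }j=1,2,
\end{equation}
and in particular $d_1,d_2>0$. Lemma~\ref{lem:small} now gives $\mu_1,\mu_2>0$.
Since $D_j+\lceil d_j\rceil\le2D_j<2m_j$, \eqref{eq:left} implies $r\le2$. If
$r=1$, the layer is of type I. If $r=2$, then \eqref{eq:left} reads
$\mu_j<\lceil d_j\rceil$. As $\mu_j$ is an integer, $\mu_j<d_j$, and the layer is
of type II.
\end{proof}

A first consequence is that counting neurons predicts the number of filters of a
lossless layer up to one.

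\begin{corollary}[Lossless Layers]\label{cor:lossless}
Let $\sigma$ be injective and fix all sizes except $T$. Let
$T_0=\lceil\nin/(m_1m_2)\rceil$. Put $T_*=T_0+1$ if the layer with $T_0$ filters
is exceptional, and $T_*=T_0$ otherwise. For $T\ge T_*$ the layer is injective
for almost all filters. For $T<T_*$ it is never injective.
\end{corollary}

\begin{proof}
The layer is injective if and only if $\rank U=\nin$, and adding a filter does
not decrease the rank. By Theorem~\ref{thm:main} it remains to exclude that both
$T_0$ and $T_0+1$ filters give exceptional layers. In that case $T_0=Q+1$ and
$m_j<(Q+1)d_j$ for $j=1,2$. But then
$\nin/(m_1m_2)>Q\big(\tfrac{Q+2}{Q+1}\big)^2>Q+1=T_0$, a contradiction.
\end{proof}

\citet{LFD09} show that a $T\times Q$ polynomial matrix in two variables is
generically left invertible if and only if $T-Q\ge2$. This anticipates the loss
of information in type I, but does not give the rank on an image of a given
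size. \citet{HB99} study the size of the inverse filters for $C=1$, stride one
and $T\ge3$. \citet{SB11} give a sufficient condition for full rank of strided
convolutions in one dimension, with one input channel and at least twofold
oversampling, by placing one diagonal of ones per filter. Our staircase is
related to their construction. It also splits column strips between two row
strips, which is what makes the count exact.

With $C=1$ and stride one, the columns of $U$ span one graded piece of the ideal
generated by $T$ forms of bidegree $(d_1,d_2)$. For a power series in two
variables, let $[\,\cdot\,]$ keep the coefficient of $x^ay^b$ if the coefficients
of all $x^{a'}y^{b'}$ with $a'\le a$, $b'\le b$ are positive, and replace it by
zero otherwise.

\begin{corollary}[Generic Forms of Equal Bidegree]\label{cor:FL}
Let $d_1,d_2\ge1$. The quotient of $\mathbb{C}[x_0,x_1,y_0,y_1]$ by $T$ generic
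forms of bidegree $(d_1,d_2)$ has the bigraded Hilbert series
\[
\left[\frac{(1-x^{d_1}y^{d_2})^T}{(1-x)^2(1-y)^2}\right].
\]
\end{corollary}

This is the equal bidegree case of Conjecture~8 of \citet{FL18}, which had been
checked by computer for small bidegrees, see also \citet{F21}. The case $T=3$ is
Conjecture~2.14 of \citet{BDS20}, who prove it outside two unbounded ranges of
bidegrees. For $C=1$ and stride one our two exceptions come from the classical
Koszul relations, and their work covers type II in that case. For matrices of
forms, which correspond to several input channels, the closest result we know
concerns $\PP^n$ instead of $\PP^1\times\PP^1$. There \citet{CHS22} prove maximal
rank when the matrix is sufficiently large compared with the degrees, and they
compute the case where the kernel has rank $n$. Theorem~\ref{thm:main} has no
such restriction on the numbers of channels.

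We have followed \citet{NH18} in taking patches to be sets of neurons, which
excludes zero padding. Suppose that a total of $p_j\le\ell_j-s_j$ padded
positions is read in direction $j$. Setting the corresponding outer filter
entries to zero gives an unpadded layer with filter sizes $\ell_j-p_j$ and the
same inputs and outputs. So the padded layer has full generic rank whenever this
smaller layer is not exceptional. In particular, size-preserving padding at
stride one removes both exceptions.

\section{Optimization Landscape With Exceptional Layers}

Consider a network with layers $1,\dots,L$, weight matrices $U_l$, one bias per
neuron and a linear output layer. The rows of the matrix $F_l$ are the outputs of
layer $l$ on $N$ training samples. For targets $Y$, the loss is
$\Phi=\frac12\|F_L-Y\|_F^2$. The following architecture is modelled on
Theorem~4.5 of \citet{NH18}.

\begin{assumption}[Architecture]\label{ass:arch}
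Each layer is fully connected or as in Section~\ref{sec:layers}, and the
activation functions $\sigma_l$ are differentiable. For some $1\le k\le L-1$:
\begin{itemize}
\item layers $k+1$ and $L$ are fully connected;
\item the widths do not increase from layer $k+1$ to layer $L$;
\item the derivatives of $\sigma_{k+1},\dots,\sigma_{L-1}$ vanish nowhere.
\end{itemize}
\end{assumption}

Nguyen and Hein study the set $S_k$ of parameters where $\rank F_k=N$ and
$U_{k+2},\dots,U_L$ have full rank. They prove that its critical points have zero
loss. Under their Assumption~2.4 and conditions on the data, the activations and
the width of layer $k$, they also prove that $S_k$ has full measure. If full rank
is not attainable, the natural substitute is the set $S_k^*$ where $\rank F_k=N$
and each of $U_{k+2},\dots,U_L$ has its generic rank. The next result shows that
this substitute does not suffice.

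\begin{theorem}[Critical Points]\label{thm:landscape}
Let Assumption~\ref{ass:arch} hold.
\begin{enumerate}
\item If no layer $l\ge k+2$ is exceptional, then $S_k=S_k^*$ and every critical
point in $S_k^*$ has zero loss.
\item If some layer $l\ge k+2$ is exceptional, then $S_k$ is empty. Suppose
moreover that all layers after $l$ are fully connected, the output is scalar, the
targets are not all equal and $S_k^*\neq\emptyset$. Then $S_k^*$ contains a
critical point which is not a global minimum.
\end{enumerate}
\end{theorem}

Exceptional layers are compatible with non-increasing widths, as the fourth row
of Table~\ref{tab:examples} shows. Thus Assumption~2.4 of \citet{NH18} is a real
restriction on the architecture. On the other hand, Theorem~\ref{thm:main}
verifies it for all layers with $T\notin\{Q+1,Q+2\}$, which includes the usual
choices of channel numbers.

\section{Conclusion}

Generic two-dimensional convolutional layers have full rank outside two families,
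and in these families the defect has a closed form. We have not treated
convolutions in three or more dimensions, where the filters satisfy further
relations. Our argument also gives no useful bound on the smallest singular
value, which would be needed for quantitative statements about training.

\appendix

\section{Tools}\label{app:tools}

Isolating terms of a determinant by weighting its variables is a standard device
\citep{SZ93,D08}. We combine it with the following form of the rearrangement
inequality, which also underlies the north-west corner rule for transportation
problems \citep{H63}.

\begin{lemma}\label{lem:rearr}
Let $f$ and $g$ be real functions on two finite sets of equal size. Call a
bijection $\pi$ between the sets non-crossing if there are no $x,x'$ with
$f(x)<f(x')$ and $g(\pi x)>g(\pi x')$. All non-crossing bijections give the same
multiset of pairs $(f(x),g(\pi x))$, and they are exactly the maximizers of
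$\sum_xf(x)g(\pi x)$.
\end{lemma}

\begin{proof}
Sorting the pairs of a non-crossing bijection lexicographically sorts both
coordinates, so the multiset and the sum do not depend on the bijection.
Exchanging the images of a crossing pair strictly increases the sum.
\end{proof}

\paragraph{The Staircase Matching:}
Take finitely many row strips $u=0,1,\dots$ of lengths $m+\delta_u\ge m$ and
finitely many column strips $v=0,1,\dots$ of length $m$. Let $M$ be the smaller
of the total numbers of rows and columns, and $R_u=\sum_{0\le u'<u}(m+\delta_{u'})$.
The sets of integers
\[
J(u,v)=[R_u,R_{u+1})\cap[vm,(v+1)m)
\]
partition $[0,M)$. A block $(u,v)$ with $J(u,v)\neq\emptyset$ is a \emph{cell}.
Its \emph{offset} $o=vm-R_u$ satisfies $-m<o<m+\delta_u$. We distinguish three
kinds of cells and give each an \emph{own tap} and a set of columns $(v,p)$:
\begin{center}
\begin{tabular}{lcccc}
\toprule
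Kind & Offset & Cut $a$ & Own tap & Columns\\
\midrule
left   & $o<0$              & $m+o$        & $0$        & $0\le p<a$\\
middle & $0\le o\le\delta_u$ &             & $o$        & $0\le p<m$\\
right  & $o>\delta_u$       & $o-\delta_u$ & $\delta_u$ & $a\le p<m$\\
\bottomrule
\end{tabular}
\end{center}
Match each listed column $(v,p)$ to the row $(u,p+\tau)$, where $\tau$ is the own
tap. In all three cases the rows used are exactly those $(u,y)$ with
$R_u+y\in J(u,v)$.

Row strips are at least as long as column strips. So a column strip $v$ which
has a cell either has a single middle cell, or it is \emph{split}. A split strip
has a right cell $(u,v)$ and, unless $u$ is the last row strip, a left cell
$(u+1,v)$. These two offsets differ by $m+\delta_u$, so the two cuts agree, and
we denote the cut by $a_v$. Thus no column is used twice, and we obtain a
bijection $\pi_0$ between $M$ rows and $M$ columns, which we call
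\emph{matched}. It is non-crossing for the functions $u$ and $v$.

A bijection between the matched rows and columns is \emph{balanced} if it has
exactly $|J(u,v)|$ pairs in every block $(u,v)$.

\begin{lemma}\label{lem:unique}
A balanced bijection in which every pair has the own tap of its cell equals
$\pi_0$.
\end{lemma}

\begin{proof}
Order the cells by their intervals $J$, and suppose the bijection agrees with
$\pi_0$ on all cells before a given one. As the tap is fixed, it suffices to
identify either the rows or the columns used in this cell. A middle cell uses its
whole column strip. A left cell is the last cell of its column strip, so it uses
the remaining matched columns of that strip. A right cell is the last cell of its
row strip, so it uses the remaining matched rows of that strip.
\end{proof}

\section{Proof of Lemma \ref{lem:staircase}}

We use the strip form \eqref{eq:strip}. By \eqref{eq:delta} we have
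$R_{u+Q}-R_u=Qm+D_2$, and the hypothesis gives
\begin{equation}\label{eq:Delta}
\Delta:=Tm-(Qm+D_2)\ \ge\ m+\delta_u\qquad\text{for all }u.
\end{equation}

\paragraph{Step 1: Reduction of the height.}
If $m_1$ is replaced by $i$, the number of columns minus the number of rows
becomes
\[
e(i)=iTm-R_{iQ+D_1}=i\Delta-R_{D_1}.
\]
This is increasing in $i$, and $e(0)\le0$. We claim that it is enough to treat
the case
\begin{equation}\label{eq:height}
e(m_1-1)\le0 .
\end{equation}
Otherwise let $m'<m_1$ be the least positive integer with $e(m')>0$. The layer
with $m'$ in place of $m_1$ satisfies \eqref{eq:Delta} and \eqref{eq:height}, so
its matrix $U'$ has full row rank for some filters. For $0\le i_0\le m_1-m'$, the
columns of $U$ with $i_0\le i<i_0+m'$ are supported on the row strips
$i_0Q\le u<(i_0+m')Q+D_1$, where they form a copy of $U'$. These ranges cover all
row strips. Hence the column space of $U$ contains every unit vector. From now on
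we assume \eqref{eq:height}.

\paragraph{Step 2: Every cell has a label.}
Let $x\in J(u,v)$ with $v=iT+t$. From $x\ge iTm\ge R_{iQ}$ we get $u\ge iQ$. If
$i\le m_1-2$, then $e(i+1)\le0$ gives $x<(i+1)Tm\le R_{(i+1)Q+D_1}$, so
$u<(i+1)Q+D_1$. For $i=m_1-1$ this bound holds for every row strip. Thus
$0\le u-iQ<Q+D_1$.

The entries of $U$ along $\pi_0$ are therefore variables, and their product is a
monomial. Let $\pi$ be any bijection between the matched rows and columns whose
product of entries is the same monomial. We will show $\pi=\pi_0$. The monomial
then has coefficient $\pm1$ in a minor of size $M=\min(\nin,\nout)$, which proves
the lemma.

\paragraph{Step 3: $\pi$ is balanced.}
If the variable $w(t,h,\tau)$ occurs in the block $(u,v)$, then $Th-Qt=Tu-Qv$.
So the sum of $(Tu-Qv)^2$ over the pairs of a bijection is determined by its
monomial. The sums of $u^2$ and of $v^2$ are the same for all bijections. Hence
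$\pi$ and $\pi_0$ have the same sum of $uv$. Since $\pi_0$ is non-crossing,
Lemma~\ref{lem:rearr} shows that $\pi$ is balanced.

\paragraph{Step 4: Cells with equal labels.}
The blocks with the same label as $(u,v)$ have the form $(u+gQ,v+gT)$ with
$g\in\mathbb{Z}$. They have the same value $\delta=\delta_u$, and their offsets
are $o+g\Delta$. The offset of a cell lies in the open interval $(-m,m+\delta)$,
whose length is at most $2\Delta$ by \eqref{eq:Delta}. So a label belongs to at
most two cells, and two such cells have the form $(u,v)$ and $(u+Q,v+T)$. We call
them \emph{twins}. Their offsets satisfy $o<m+\delta-\Delta\le0$ and
$o+\Delta>\Delta-m\ge\delta$. Thus the first twin is a left cell, the second is a
right cell, and
\begin{equation}\label{eq:cuts}
a_v=m+o\ \le\ o+\Delta-\delta=a_{v+T}.
\end{equation}

Call a pair of $\pi$ \emph{foreign} if its tap is not the own tap of its cell.
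Its variable occurs along $\pi_0$, so it lies in one of two twins with
$\delta>0$. It has tap $\delta$ if it lies in the left twin and tap $0$ if it
lies in the right twin. Since $\pi$ is balanced, comparing the exponents of the
variable with this label and tap $0$ shows that
\begin{equation}\label{eq:equal}
\text{two twins contain the same number of foreign pairs.}
\end{equation}

\paragraph{Step 5: A conserved score.}
Let $\Lambda=Tm_1+3$, and put $K_v=(v+2)\Lambda^{a_v-1}$ for every split strip
$v$. Then
\begin{gather}
2\Lambda^{a_v-1}\le K_v\le(\Lambda-2)\Lambda^{a_v-1},\label{eq:K1}\\
K_v-K_{v'}\ge\Lambda^{a_v-1}\quad\text{if }v'<v\text{ and }a_{v'}\le a_v.
\label{eq:K2}
\end{gather}
A row strip has at most one left cell, so we can define
\[
\psi(u,y)=
\begin{cases}
\Lambda^{y-\delta_u}&\text{if }\delta_u>0,\\
(\Lambda^y-K_v)_+&\text{if }\delta_u=0\text{ and }(u,v)\text{ is a left cell},\\
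0&\text{if }\delta_u=0\text{ and strip }u\text{ has no left cell.}
\end{cases}
\]
The \emph{score} of a pair with row $(u,y)$ in the cell $(u,v)$ is the sum of
the following terms:
\begin{itemize}
\item $\psi(u,y)$;
\item $-K_v$, if the cell is a right cell and $\delta_u>0$;
\item $-K_v$ if the pair is foreign in a left cell, and $+K_{v-T}$ if it is
foreign in a right cell.
\end{itemize}
The bijections $\pi$ and $\pi_0$ have the same total score. Indeed, the first
terms have equal sums because both use the same rows, and the second terms
because both are balanced. The third terms are absent for $\pi_0$ and cancel for
$\pi$ by \eqref{eq:equal}.

\paragraph{Step 6: There are no foreign pairs.}
We compare the scores column by column. A middle cell has no twin, so $\pi$ and
$\pi_0$ agree on its columns. Let $(v,p)$ be a matched column of a split strip,
and write $a=a_v$, $K=K_v$ and $B=(\Lambda^p-K)_+$. The possible scores are as
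follows, where $\delta$ refers to the row strip of the pair.
\begin{center}
\begin{tabular}{clll}
\toprule
Case & Cell & Tap & Score\\
\midrule
1 & left, $\delta>0$  & own     & $\Lambda^{p-\delta}$\\
2 & left, $\delta=0$  & own     & $B$\\
3 & right, $\delta>0$ & own     & $\Lambda^p-K$\\
4 & right, $\delta=0$ & own     & $(\Lambda^p-K_{v-1})_+$\\
5 & left, $\delta>0$  & foreign & $\Lambda^p-K$\\
6 & right, $\delta>0$ & foreign & $\Lambda^{p-\delta}-K+K_{v-T}$\\
\bottomrule
\end{tabular}
\end{center}
For case 4, note that a right cell $(u,v)$ with $\delta_u=0$ has offset $a$.
Hence $(u,v-1)$ is a left cell with offset $a-m$, and $a_{v-1}=a$. In case 6,
\eqref{eq:cuts} and \eqref{eq:K2} bound the score by
$\Lambda^{p-1}-\Lambda^{a-1}$.
\begin{itemize}
\item Let $p<a$. Then $B=0$ by \eqref{eq:K1}. The pair of $\pi_0$ is in case 1 or
2 and has score at least $B$. Cases 3, 4 and 5 have score at most $B$ by
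\eqref{eq:K1}, and case 6 has score less than $B$.
\item Let $p\ge a$. Then $B=\Lambda^p-K\ge2\Lambda^{p-1}$ by \eqref{eq:K1}. The
pair of $\pi_0$ is in case 3 or 4 and has score at least $B$, by \eqref{eq:K2} in
case 4. Cases 1, 2 and 5 have score at most $B$, and case 6 has score less than
$B$.
\end{itemize}
A column has only one pair with a given cell and tap. So no column scores more
under $\pi$ than under $\pi_0$, and a column in case 6 scores strictly less. As
the totals agree, there is no foreign pair in a right cell. By \eqref{eq:equal}
there is none in a left cell either. Lemma~\ref{lem:unique} gives $\pi=\pi_0$.
\qed

\section{Proof of Lemma \ref{lem:small}}

By the hypothesis and \eqref{eq:delta}, we have
$(r-1)m\le D_2+\lceil d_2\rceil-1\le D_2+\delta_u$ for all $u$. So any $Q+1$
consecutive row strips contain at least $(Q+1)m+(r-1)m=Tm$ rows.

For $0\le i<m_1$, consider the group formed by the column strips
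$iT\le v<(i+1)T$ and the row strips $i(Q+1)\le u<(i+1)(Q+1)$. Since
$i<m_1\le D_1$, we have $0\le u-iQ\le i+Q<Q+D_1$. Thus these row strips exist and
all blocks of the group have labels, which are pairwise different. The staircase
matching of the group matches all of its $Tm$ columns. Let $A_i$ be the square
submatrix on the matched rows and columns. Within the group, a variable
determines its block and its tap. So a bijection with the same monomial as the
staircase matching is balanced and has only own taps. By Lemma~\ref{lem:unique},
$\det A_i$ is a nonzero polynomial.

Let $A$ be the square submatrix of $U$ consisting of all columns and the rows of
all $A_i$. Give the variable $w(t,h,\tau)$ the degree $h^2$. A nonzero term of
$\det A$ has degree
\[
\sum(u-iQ)^2=\text{const}-2Q\sum ui ,
\]
where the sums run over its pairs. By Lemma~\ref{lem:rearr} for the functions $u$
and $i$, this expression is minimal exactly for the bijections which match the
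rows of each $A_i$ to the columns of $A_i$. Hence the part of $\det A$ of lowest
degree is $\pm\prod_i\det A_i\neq0$, and $\rho=\nout$. \qed

\section{Proof of Lemma \ref{lem:exceptional}}

The argument is the classical one behind the Hilbert--Burch and Buchsbaum--Rim
complexes; compare Proposition~4.1 of \citet{CHS22}. We compute $\dim\ker U$ for
general complex filters.

Sort the inputs into $Q$ classes $\gamma=(c,\varphi_1,\varphi_2)$ according to
their channel and the residues $0\le\varphi_j<s_j$ of $q_j$. Define the
$Q\times T$ polynomial matrix
\[
G_{\gamma,t}=\sum_{\tau_1,\tau_2}
W_t(c,\,s_1\tau_1+\varphi_1,\,s_2\tau_2+\varphi_2)\,z_1^{\tau_1}z_2^{\tau_2}.
\]
Its entries are arbitrary polynomials of bidegree at most
$\delta^\gamma=(\delta^\gamma_1,\delta^\gamma_2)$, where
$\delta^\gamma_j=\lfloor(\ell_j-1-\varphi_j)/s_j\rfloor\ge\lfloor d_j\rfloor$ and
$\sum_\gamma\delta^\gamma_j=D_j$. In monomial bases, $U$ is the matrix of
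$g\mapsto Gg$ on $T$-tuples of polynomials of bidegree at most $(m_1-1,m_2-1)$.

On $X=\PP^1\times\PP^1$, view $G$ as a map
$\OO^T\to E=\bigoplus_\gamma\OO(\delta^\gamma)$ with kernel $\mathcal K$. Then
$\det E=\OO(D_1,D_2)$ and
\[
\ker U=H^0\big(X,\mathcal K(m_1-1,m_2-1)\big).
\]
Evaluation at any point of $X$ maps the space of filters linearly onto the space
of $Q\times T$ matrices. There the matrices of rank less than $Q$ have
codimension $r+1$. So the pairs of filters and points at which $G$ is not
surjective form a variety of codimension $r+1$. Since $\dim X=2$, a general $G$
is surjective outside a finite set if $r=1$, and everywhere if $r=2$.

\paragraph{Type I.}
Outside the finite set, $\mathcal K$ is a line bundle isomorphic to
$(\det E)^{-1}$. Sections of line bundles on a smooth surface extend uniquely
across finite sets, and the equation $Gg=0$ extends with them. Hence
$\ker U\cong H^0(X,\OO(\mu_1-1,\mu_2-1))$, which has dimension $\mu_1\mu_2$.

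\paragraph{Type II.}
Now $\mathcal K$ is a vector bundle of rank two with determinant
$\OO(-D_1,-D_2)$, so $\mathcal K\cong\mathcal K^*(-D_1,-D_2)$. Twisting the dual
sequence $0\to E^*\to\OO^T\to\mathcal K^*\to0$ gives the exact sequence
\[
0\to\bigoplus_\gamma\OO(\mu_1-1-\delta_1^\gamma,\ \mu_2-1-\delta_2^\gamma)
\to\OO(\mu_1-1,\mu_2-1)^T\to\mathcal K(m_1-1,m_2-1)\to0 .
\]
As $\mu_j\le\lfloor d_j\rfloor\le\delta^\gamma_j$, every summand on the left has
two negative degrees. By the K\"unneth formula its $H^0$ and $H^1$ vanish.
Therefore $\dim\ker U=T\mu_1\mu_2$. \qed

\section{Proof of Corollary \ref{cor:FL}}

Let $H(n_1,n_2)$ be the dimension of the quotient in bidegree $(n_1-1,n_2-1)$.
The corresponding coefficient of the series before truncation is
\[
\chi(n_1,n_2)=\sum_{i=0}^T(-1)^i\binom Ti(n_1-id_1)_+(n_2-id_2)_+ .
\]
If $H$ vanishes at a point, it vanishes at all componentwise larger points. So it
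suffices to show that at each point either $H=\chi_+$, or there is a smaller
point with $H=0$ and $\chi\le0$.

For $T\le2$ the forms are a regular sequence and $H=\chi$. Let $T\ge3$. If some
$n_j\le d_j$, then $H=\chi=n_1n_2$. Otherwise $H=n_1n_2-\rho$ for the layer with
$C=1$, stride one and $\ell_j=d_j+1$, for which $\mu_j=n_j-2d_j$.

If some $n_j\le2d_j$, this layer is not exceptional and $\chi=\nin-\nout$, so
$H=\chi_+$. Now let $n_j>2d_j$ for both $j$. If $T\ge4$, then
$\chi(2d_1,2d_2)=(4-T)d_1d_2\le0$, and $H$ vanishes at this smaller point by the
previous case. If $T=3$ and $n_1\ge3d_1$, the same argument applies with
$\chi(3d_1,2d_2)=0$, and symmetrically if $n_2\ge3d_2$. In the remaining case the
layer is of type II, and $H=n_1n_2-3m_1m_2+3\mu_1\mu_2=\chi$. \qed

\section{Proof of Theorem \ref{thm:landscape}}

Let $Z_j$ be the matrix of pre-activations of layer $j$ and
$E_j=\partial\Phi/\partial Z_j$. With $\circ$ denoting the entrywise product,
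backpropagation reads
\[
E_L=F_L-Y,\qquad E_j=(E_{j+1}U_{j+1}^\top)\circ\sigma_j'(Z_j),\qquad
\nabla_{U_j}\Phi=F_{j-1}^\top E_j,\qquad \nabla_{b_j}\Phi=E_j^\top\mathbf 1 .
\]
The gradient with respect to the filters of layer $j$ is a linear function of
$\nabla_{U_j}\Phi$.

\paragraph{Part 1.}
Theorem~\ref{thm:main} gives $S_k=S_k^*$. The rest is the argument of
\citet{NH18}. Layer $k+1$ is fully connected, so $F_k^\top E_{k+1}=0$ at a
critical point, and $\rank F_k=N$ gives $E_{k+1}=0$. The matrices
$U_{k+2},\dots,U_L$ have full column rank and the derivatives of the activations
do not vanish. Hence $E_{k+2}=\dots=E_L=0$.

\paragraph{Part 2.}
By Theorem~\ref{thm:main}, $U_l$ never has full rank, so $S_k=\emptyset$. Fix the
first $k$ layers such that $\rank F_k=N$, and put $U_{k+1}=0$. For any choice of
$U_{k+2},\dots,U_L$, all samples then have the same features from layer $k+1$ on.
Choose the biases such that $Z_{k+1},\dots,Z_{L-1}$ vanish and the output is the
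mean of the targets. The residual $\varepsilon=F_L-Y\in\RR^N$ satisfies
$\varepsilon\ne0$ and $\mathbf 1^\top\varepsilon=0$, and it does not depend on
$U_{k+2},\dots,U_L$.

For $j\ge k+1$, each column of $E_j$ is a multiple of $\varepsilon$ and each
column of $F_j$ is a multiple of $\mathbf 1$. For $j\le k$ we have $E_j=0$. So
all gradients vanish, except possibly
\[
\nabla_{U_{k+1}}\Phi=\Big(\prod_{j=k+1}^{L-1}\sigma_j'(0)\Big)\,
F_k^\top\varepsilon\;(U_{k+2}\cdots U_L)^\top .
\]
Since $F_k^\top\varepsilon\neq0$, such a point is critical if and only if
$U_{k+2}\cdots U_L=0$.

Choose $U_{k+2},\dots,U_l$ of generic rank. By Theorem~\ref{thm:main} there is a
vector $z\neq0$ with $U_lz=0$. The later layers are fully connected with
non-increasing widths and scalar output, so we can choose $U_{l+1},\dots,U_L$ of
full rank with $U_{l+1}\cdots U_L=z$. This gives a critical point in $S_k^*$.

If instead all weights of the layers $k+2,\dots,L$ equal one, their matrices are
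nonnegative and have no zero column, so $U_{k+2}\cdots U_L\ne0$. This point has
the same loss and is not critical. Hence smaller values of the loss exist, and
the critical point above is not a global minimum. \qed

\end{document}
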